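# Confidence bands in errors-in-variables regression with unknown, subject-specific error distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonparametric errors-in-variables regression usually assumes that all subjects share one error distribution, unrelated to the true covariate. We study what can be done without this assumption, from as few as two replicated measurements. Each subject may have its own unknown error distribution, which can be skewed, uncentred and dependent on the covariate. We require that this distribution be smooth away from zero, that a subject's errors be independent draws from it, and that it not affect the mean response given the covariate. A bounded continuous regression mean, not locally constant at $x$, is then identified at $x$ if and only if the joint distribution of two replicates fails to be smooth at $(x,x)$. Given bounds on smoothness and on the tails of the response, we construct simultaneous confidence bands with guaranteed finite-sample coverage and no deconvolution step. We also find the minimax rates, for estimators and for bands, in three classes: errors with a Laplace-type peak, errors of unknown shape whose scale has a polynomial lower tail, and normal errors with such a scale. In the normal class, each further replicate removes half a degree of ill-posedness until the rate for known variances is reached.

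**Key words:** Heteroscedastic errors, identification, local polynomial, minimax rate, nonclassical measurement error, replicated data, simultaneous confidence band.

**Short title:** Subject-specific errors

## 1 Introduction

When a covariate is measured with error, the error distribution is seldom known, and the usual remedy is to measure each subject more than once. Most nonparametric methods for such data treat the errors as independent of the covariate. Yet some people's blood pressure varies more than others', and the accuracy of a reported diet depends on the diet. In this paper we allow every subject to have a different, unknown error distribution.

Fan and Truong (1993) found the optimal rates for a common, known error distribution. Li and Vuong (1998), Schennach (2004) and Delaigle et al. (2008) used replicates when it is unknown. Delaigle et al. (2015) introduced pointwise bootstrap bands, with a version for replicated data, and Kato and Sasaki (2019) obtained asymptotically valid simultaneous bands. In all this work, at least one of the errors is independent of the covariate.

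Less is known beyond that setting. Delaigle and Meister (2007) treated heteroscedastic errors, with optimality theory for known distributions. McIntyre and Stefanski (2011) and McIntyre et al. (2018) proposed estimators for replicated normal errors with unknown variances. Hu and Schennach (2008) proved identification for covariate-dependent errors, under injectivity and centring conditions. Their measurements are independent given the covariate alone, which generally fails if precision varies among subjects with the same covariate. We know of no minimax rates, and no valid confidence bands, for nonparametric regression with unknown error distributions that depend on both the subject and the covariate.

Our starting point is Section 4.2 of Delaigle et al. (2015). There, two replicates are averaged, and their difference is used only to estimate the error distribution. This discards information. Suitably weighted, the subjects whose replicates nearly agree behave like a sample with almost no measurement error, and the weights need no knowledge of the error distributions.

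Under model (2.1), with errors that are smooth away from zero, we obtain three results. (1) We give a necessary and sufficient condition for identifying a bounded continuous regression mean at points where it is not locally constant; see Section 4.1. (2) Given smoothness and moment bounds, we construct a simultaneous band that chooses its own bandwidths and is valid for every sample size and design; see Sections 3.2 and 4.2. (3) For design densities bounded above, and bounded below around the interval of interest, we determine the minimax rates in three classes of errors. We also show that averaging the replicates can lose a power of the sample size; see Section 4.3. Conditions are listed in Appendix A, and proofs are in Appendix B.

## 2 Model and outline of methodology

### 2.1 Model

We observe $n$ independent copies of $(W_1,\dots,W_r,Y)$, where $r\ge2$ is fixed. Each subject has an unobserved covariate $X$ and an unobserved, random error distribution $F$, and

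$$
W_l=X+U_l,\qquad U_1,\dots,U_r\mid (X,F,Y)\ \text{i.i.d. with law }F,\qquad E(Y\mid X,F)=g(X). \tag{2.1}
$$

The joint distribution of $X$ and $F$ is unknown. The response may be binary or heteroscedastic. We seek a band for $g$ on $\mathcal I=[0,1]$.

Something must tie $F$ to the origin, or $X$ would have no meaning. Instead of a centring condition, we assume that $F$ is smooth *away from zero*. This is true of normal, Laplace, Student and uncentred gamma distributions of any scale, with or without an added atom at zero. It is not true of uniform or centred gamma distributions.

### 2.2 Weights based on agreement between replicates

Fix an integer $q\ge1$. Let $k$ equal the Legendre polynomial of degree $q$ on $[-1,1]$, and zero elsewhere. Then $|k|\le1$, and $k$ is orthogonal to all polynomials of degree less than $q$. For $\delta>0$ and $2\le m\le r$, give subject $i$ the following weight at the point $z$:

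$$
\omega_i(z)=\frac1\delta\,k\Big(\frac{W_{i1}-z}{\delta}\Big)k\Big(\frac{W_{i2}-z}{\delta}\Big)\prod_{l=3}^m 1\{|W_{il}-z|\le\delta\}. \tag{2.2}
$$

Put $\kappa(y)=\int k\{(y+u)/\delta\}\,F(du)$. Although $\omega$ takes both signs, (2.1) gives

$$
w(z)\equiv E\{\omega(z)\mid X,F\}=\delta^{-1}\kappa(X-z)^2\,P(|W_1-z|\le\delta\mid X,F)^{m-2}\ \ge0, \tag{2.3}
$$

and $E\{Y\omega(z)\}=E\{g(X)w(z)\}$. Thus $E\{Y\omega(z)\}/E\{\omega(z)\}$ is an average of $g(X)$ with nonnegative weights, whatever the errors.

Since $k$ nearly annihilates smooth functions, $\kappa(X-z)$ is small unless $X$ is close to $z$. Chance agreements between inaccurate measurements therefore cancel. Locating singularities through vanishing moments is standard in wavelet analysis (Mallat and Hwang, 1992). Related ideas are the use of a positive probability of exact reporting by An and Hu (2012), and the detection of precise observations by their clustering in Chierichetti et al. (2014). What replication adds is the square in (2.3), which stops the contributions of different, unknown distributions $F$ from cancelling one another.

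## 3 Details of methodology

### 3.1 Estimating the regression mean

Let $s$, $L$ and $M$ be the constants in Conditions A and B. In particular, $s$ is the Hölder smoothness of $g$. Put $p=\lceil s\rceil$ and $\gamma=\min(s,1)$.

For an interval $J$ with centre $x_J$ and length $h$, let $v(z)$ be the vector with components $\{(z-x_J)/h\}^j$, $0\le j<p$. Define

$$
\hat S=\frac1n\sum_i\int_J vv^{T}\omega_i,\qquad \hat T=\frac1n\sum_i Y_i\int_J v\,\omega_i,\qquad \hat g(x)=v(x)^T\hat S^{-1}\hat T\quad(x\in J). \tag{3.1}
$$

Let $\mathcal E$ be the event that $W_1,\dots,W_m$ are all within $\delta$ of some one point of $J$. Let $N$ be the number of subjects for which $\mathcal E$ occurs. Only these subjects contribute to (3.1).

### 3.2 The band and the choice of bandwidths

Consider all triples $(m,\delta,J)$ in which $2\le m\le r$, $\delta\in\{2^{-j}:0\le j<n\}$, and $J\subset\mathcal I$ is a closed dyadic interval of length $h\ge1/n$. There are at most $2rn^2$ of them. For nominal coverage $1-\alpha$, put

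$$
\Lambda=\log(10p^2rn^2/\alpha),\qquad \hat e=6M\{(N\Lambda)^{1/2}+2\Lambda\}/n,\qquad S^+=\hat S_{00}+\hat e .
$$

Let $\hat\lambda$ be the smallest eigenvalue of $\hat S$. If $\hat\lambda\le0$, set $\hat g=0$ and $R=\infty$. Otherwise set

$$
R=Lh^s+p\,\hat\lambda^{-1}\big\{(1+pL)\hat e+Lh^sS^++\hat\Delta\big\}, \tag{3.2}
$$

where the allowance for the remaining measurement error is

$$
\hat\Delta=\inf_{d\ge2\delta}\big\{Ld^\gamma S^++2LM^2h\delta^{-1}(2\delta/d)^{2q+2}\big\}. \tag{3.3}
$$

At each $x\in\mathcal I$, select a triple with $x\in J$ that minimises $R$, and write $\hat g(x)$ and $\hat R(x)$ for the resulting values. The band is

$$
\mathrm{CB}_\alpha=\{(x,y):x\in\mathcal I,\ |y-\hat g(x)|\le\hat R(x)\}. \tag{3.4}
$$

### 3.3 Bands tailored to a class of errors

Appendix A defines three classes of models:

- In $\mathcal S(a)$, the errors have smooth unknown shapes and a scale $\sigma$ with $P(\sigma\le u\mid X)\asymp u^a$ as $u\to0$.
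- In $\mathcal N(a)$, the same holds and $F=N(0,\sigma^2)$.
- In $\mathcal P(\beta)$, the error densities have a singularity of order $\beta\ge1$ at zero. Laplace errors have $\beta=2$.

If the class is known, the band can be shortened. Let $C_0$ be a large constant. For $\mathcal S(a)$ use only $m=r$, and for $\mathcal P(\beta)$ only $m=2$. In both cases keep only triples with $h\ge C_0\delta$, and replace (3.3) by $\hat\Delta=C_0\delta^\gamma S^+$.

For $\mathcal N(a)$ we remove the remaining error exactly, in the spirit of the unbiased scores of Stefanski et al. (2005) and Delaigle et al. (2009). Let $\bar W$ be the mean of the replicates and $D_1,\dots,D_{r-1}$ orthonormal contrasts of them. Let $K$ be even, infinitely differentiable, positive on $(-1,1)$ and zero elsewhere. With $Q=2q+4p$, put $\psi=c_\psi(-1)^{Q/2}(K*K)^{(Q)}$. Define

$$
H_0(\zeta,d)=K(\zeta)\psi(d),\qquad H_{j+1}(\zeta,d)=\zeta H_j(\zeta,d)-\frac dr\int_{-\infty}^d\partial_\zeta H_j(\zeta,u)\,du,
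$$

$$
G_j=H_j\Big(\frac{\bar W-x_J}h,\frac{D_1}h\Big)\prod_{l=2}^{r-1}1\{|D_l|\le h\}. \tag{3.5}
$$

The map $\psi(d)\mapsto d\int_{-\infty}^d\psi$ uses up two vanishing moments, and $\psi$ has $Q$ of them. Hence $H_0,\dots,H_{2p-2}$ are supported in $[-1,1]\times[-2,2]$. Choose $c_\psi>0$ so that they are bounded by 2 in absolute value.

Now let $\hat S_{jl}$ and $\hat T_j$ be the sample means of $G_{j+l}$ and $YG_j$. Take $\mathcal E=\{|\bar W-x_J|\le h,\ \max_l|D_l|\le2h\}$ and $\hat\Delta=C_0h^sS^+$. Then proceed as in Section 3.2, minimising over $J$ alone.

## 4 Theoretical properties

### 4.1 Identification

Call a point $x$ *visible* if there is no neighbourhood of $(x,x)$ on which $(W_1,W_2)$ has an infinitely differentiable density. This is a property of the distribution of the observations.

**Theorem 4.1.** *Consider the models (2.1) that satisfy Condition I.*

*(i) If $x$ is visible, any two such models with the same distribution of $(W_1,W_2,Y)$ have the same $g(x)$.*

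*(ii) If $x$ is not visible, and $g$ is not constant on any neighbourhood of $x$, then another such model has the same distribution of $(W_1,\dots,W_r,Y)$ and a different $g(x)$.*

**Remark 1.** The proof of (ii) shows that every point in the support of $X$ is visible if $F$ is almost surely not smooth at zero. The same is true of normal errors with $P(\sigma\le u\mid X)\ge cu^a$ for small $u$. If the errors are normal with variances bounded away from zero, no point is visible. Identification must then come from other assumptions, such as normality itself.

### 4.2 Coverage and width of the band

For $\mathcal S(a)$ and $\mathcal N(a)$ put $m=r$. For $\mathcal P(\beta)$ put $m=2$ and $a=2\beta$. Whenever one of these classes is used, we assume that $2q>a$. Define

$$
b=\max(a,\,2a-m+1),\qquad \varepsilon_n(u)=(\ell_n/n)^{s/(2s+1+u)}, \tag{4.1}
$$

where $\ell_n=(\log n)^2$ if $a=m-1$, and $\ell_n=\log n$ otherwise.

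**Theorem 4.2.** *(i) Under Conditions A and B, for every $n$ and every distribution of $X$, the band (3.4) contains the whole graph of $g$ over $\mathcal I$ with probability at least $1-\alpha$.*

*(ii) Let $\mathcal C$ be $\mathcal S(a)$ or $\mathcal P(\beta)$, and put $\nu=(2q+3)/(2q+1-a)$. There is a constant $C$ such that $\sup_{\mathcal I}\hat R\le C\varepsilon_n(\nu bs/\gamma)$ with probability tending to one, uniformly over $\mathcal C$.*

This band does not use $a$, $\beta$ or the type of class. The next theorem shows that its rate differs from the optimal one only through the factor $\nu$, which tends to 1 as $q$ increases.

### 4.3 Optimal rates

Define $\varepsilon_n^*$ as follows.

| Class | $b$ | $\varepsilon_n^*$ |
|---|---|---|
| $\mathcal N(a)$ | $\max(a,2a-r+1)$ | $(\ell_n/n)^{s/(2s+1+b)}$ |
| $\mathcal S(a)$ | $\max(a,2a-r+1)$ | $(\ell_n/n)^{s/\{2s+1+b\max(s,1)\}}$ |
| $\mathcal P(\beta)$ | $4\beta-1$ | $(\ell_n/n)^{s/\{2s+1+b\max(s,1)\}}$ |

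**Theorem 4.3.** *Let $s>0$ and $r\ge2$, and let $\mathcal C$ be one of the three classes.*

*(i) If $C_0$ is large enough, the band of Section 3.3 has simultaneous coverage at least $1-\alpha$, for every $n$ and every model in $\mathcal C$. For some $C$, both $\sup_{\mathcal I}\hat R$ and $\sup_{\mathcal I}|\hat g-g|$ are at most $C\varepsilon_n^*$ with probability tending to one, uniformly over $\mathcal C$.*

*(ii) Let $L\ge1$ and let $M$ be sufficiently large. For each $\eta>0$ there is $c>0$ such that*

$$
\liminf_{n\to\infty}\ \inf_{\tilde g}\ \sup_{\mathcal C}\ P\Big(\sup_{\mathcal I}|\tilde g-g|\ge c\,\varepsilon_n^*\Big)\ge1-\eta, \tag{4.2}
$$

*where the infimum is over all estimators. Any band with coverage at least $1-\alpha$ over $\mathcal C$ has, at some model in $\mathcal C$, maximal width at least $c\,\varepsilon_n^*$ with probability at least $1-\alpha-\eta-o(1)$.*

**Corollary 4.1.** *Take $\mathcal C=\mathcal N(a)$ in Theorem 4.3(ii).*

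*(i) For estimators that use only the pairs $(\bar W_i,Y_i)$, (4.2) holds with the slower rate $(\log n/n)^{s/(2s+1+2a)}$. This remains so if $\sigma$ is independent of $X$ and its distribution is known.*

*(ii) For estimators that use all the data and also observe every $\sigma_i$, (4.2) holds with the rate $(\log n/n)^{s/(2s+1+a)}$.*

In the usual terminology, the degree of ill-posedness in $\mathcal N(a)$ is $b/2$. Each replicate lowers it by one half until it reaches $a/2$. When $r>a+1$, knowing the variances would not improve the rate, although no individual variance can be estimated consistently.

For example, let $\sigma^2$ be exponentially distributed, so that each error is marginally Laplace and $a=2$, and let $s=2$. Apart from logarithms, no method based on averages converges faster than $n^{-2/9}$. The optimal rate is $n^{-1/4}$ with two replicates, and $n^{-2/7}$ with three or more.

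**Remark 2.** For a known error distribution of order $\beta$, independent of $X$, the rate of Fan and Truong (1993) has $2\beta$ where $\mathcal P(\beta)$ has $(4\beta-1)\max(s,1)$. By Theorem 4.3 this loss is unavoidable in $\mathcal P(\beta)$, for any fixed number of replicates. Comparing the first two rows of the table shows that knowing the errors to be centred normal improves the rate exactly when $s>1$.

**Remark 3.** The bands are conservative. They require $s$, $L$ and $M$, and the tailored bands also require $C_0$. We have not optimised the constants or studied numerical performance.

## References

An, Y. and Hu, Y. (2012). Well-posedness of measurement error models for self-reported data. *J. Econometrics*, **168**, 259–269.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chierichetti, F., Dasgupta, A., Kumar, R. and Lattanzi, S. (2014). Learning entangled single-sample Gaussians. *Proc. 25th ACM-SIAM Symp. Discrete Algorithms*, 511–522.

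Delaigle, A., Fan, J. and Carroll, R.J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. *J. Amer. Statist. Assoc.*, **104**, 348–359.

Delaigle, A., Hall, P. and Jamshidi, F. (2015). Confidence bands in non-parametric errors-in-variables regression. *J. Roy. Statist. Soc. Ser. B*, **77**, 149–169.

Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.*, **36**, 665–685.

Delaigle, A. and Meister, A. (2007). Nonparametric regression estimation in the heteroscedastic errors-in-variables problem. *J. Amer. Statist. Assoc.*, **102**, 1416–1426.

Fan, J. and Truong, Y.K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.*, **21**, 1900–1925.

Hu, Y. and Schennach, S.M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, **76**, 195–216.

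Kato, K. and Sasaki, Y. (2019). Uniform confidence bands for nonparametric errors-in-variables regression. *J. Econometrics*, **213**, 516–555.

Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivar. Anal.*, **65**, 139–165.

Mallat, S. and Hwang, W.L. (1992). Singularity detection and processing with wavelets. *IEEE Trans. Inform. Theory*, **38**, 617–643.

McIntyre, J., Johnson, B.A. and Rappaport, S.M. (2018). Monte Carlo methods for nonparametric regression with heteroscedastic measurement error. *Biometrics*, **74**, 498–505.

McIntyre, J. and Stefanski, L.A. (2011). Density estimation with replicate heteroscedastic measurements. *Ann. Inst. Statist. Math.*, **63**, 81–99.

Schennach, S.M. (2004). Nonparametric regression in the presence of measurement error. *Econometric Theory*, **20**, 1046–1093.

Stefanski, L.A., Novick, S.J. and Devanarayan, V. (2005). Estimating a nonlinear function of a normal mean. *Biometrika*, **92**, 732–736.

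## A Conditions

Statements about $F$ hold almost surely, $\phi_F$ is its characteristic function, and $M\ge1$.

**Condition I.** The function $g$ is bounded and continuous, and $E|Y|<\infty$. On $\mathbb R\setminus\{0\}$, $F$ has an infinitely differentiable density $f$, and $E\sup_{|u|\ge\eta}|f^{(j)}(u)|^2<\infty$ for all $j\ge0$ and $\eta>0$.

**Condition A.**

(A1) $|g^{(j)}|\le L$ for $0\le j<p$, and $|g^{(p-1)}(x)-g^{(p-1)}(z)|\le L|x-z|^{s-p+1}$ for all $x,z$.

(A2) $E\{\exp(|Y|/M)\mid X,F\}\le2$.

**Condition B.** On $\mathbb R\setminus\{0\}$, $F$ has a density $f$ with $q$ continuous derivatives, and $|f^{(q)}(u)|\le M|u|^{-q-1}$.

Condition B is unchanged when $F$ is rescaled, and is preserved by mixing. It therefore places no restriction on the size of the errors.

In each of the three classes we assume Condition A, and that $X$ has a density $f_X\le M$ with $f_X\ge1/M$ on $[-1,2]$. No smoothness is required of $f_X$, or of the way in which $F$ depends on $X$.

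**Class $\mathcal S(a)$, $a>0$.** There is a scale $\sigma=\sigma(X,F)>0$ such that:

(S1) $M^{-1}u^a\le P(\sigma\le u\mid X)\le Mu^a$ for $0<u\le1$.

(S2) $F$ has a density $f$ on $\mathbb R$ with $q$ continuous derivatives, $f(u)\le M\sigma(\sigma+|u|)^{-2}$ and $|f^{(q)}(u)|\le M(\sigma+|u|)^{-q-1}$.

**Class $\mathcal N(a)$, $a>0$.** (S1) holds and $F=N(0,\sigma^2)$.

**Class $\mathcal P(\beta)$, $\beta\ge1$.** $F$ has a density $f\le M$ on $\mathbb R$, and:

(P1) $f$ has $q$ continuous derivatives away from zero, and $|f^{(q)}(u)|\le M|u|^{-q-1}\min(1,|u|^\beta)$.

(P2) On $|u|\le3$, $f(u)$ is within $M|u|^{\beta-1}$ of a polynomial of degree less than $q$.

(P3) $E\{|\phi_F(t)|^2\mid X\}\ge M^{-1}|t|^{-2\beta}$ for $|t|\ge M$.

Each of (S2) and (P1) implies Condition B. Normal errors satisfy (S2) with a constant depending only on $q$. Condition (S1) holds, for example, if $\sigma^2$ is a gamma variable of shape $a/2$, independent of $X$, times any function of $X$ bounded away from zero and infinity. The class $\mathcal P(2)$ contains symmetric and asymmetric Laplace errors whose scales vary arbitrarily in a compact subset of $(0,\infty)$. The singularity in $\mathcal P(\beta)$ may point up or down.

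## B Proofs

In Sections B.2–B.5, $c$ and $C$ denote positive constants that depend only on the fixed parameters. Write $S=E\hat S$, $T=E\hat T$ and $\mu(z)=Ew(z)$. For $0<\delta\le1$ define

$$
\pi_m(\delta)=\begin{cases}\delta^{\min(a,m-1)},&a\ne m-1,\\ \delta^a\log(e/\delta),&a=m-1.\end{cases}
$$

Then $\delta^{2a}/\pi_m(\delta)=\delta^b$, divided by $\log(e/\delta)$ when $a=m-1$.

### B.1 Proof of Theorem 4.1

For a real, smooth, compactly supported $\chi$, let $A(t)=E\{\chi(W_1)e^{itW_1}\mid X,F\}$ and $Z(t)=\chi(W_1)\chi(W_2)e^{it(W_1-W_2)}$. By (2.1),

$$
\Psi(t)\equiv EZ(t)=E|A(t)|^2,\qquad E\{YZ(t)\}=E\{g(X)|A(t)|^2\}.
$$

(i) Let $\chi$ be supported in $(x-\eta,x+\eta)$ and equal to 1 near $x$. The law of $(W_1,W_2)$, multiplied by $\chi(w_1)\chi(w_2)$, has Fourier transform $E\{A(t_1)A(t_2)\}$. Its modulus is at most $\{\Psi(t_1)\Psi(t_2)\}^{1/2}$. If $\Psi$ decreased faster than every power, this measure would have a smooth density, and $x$ would not be visible. Hence there are $j_0$ and $|t_l|\to\infty$ with $\Psi(t_l)\ge|t_l|^{-j_0}$.

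On the event $|X-x|>2\eta$, integration by parts gives, for every $j$,

$$
|A(t)|\le C_j|t|^{-j}\max_{i\le j}\sup_{|u|\ge\eta}|f^{(i)}(u)|.
$$

By Condition I, this event contributes $o\{\Psi(t_l)\}$ to $E|A(t_l)|^2$. Since $g$ is bounded,

$$
\limsup_{l\to\infty}\Big|\frac{E\{YZ(t_l)\}}{EZ(t_l)}-g(x)\Big|\le\sup_{|z-x|\le2\eta}|g(z)-g(x)|.
$$

The ratio and the sequence $t_l$ are the same for both models. Letting $\eta\to0$ proves (i).

(ii) Choose $\eta$ and $\chi$ so that $\chi=1$ on $[x-3\eta,x+3\eta]$ and $(W_1,W_2)$ has a smooth density on a neighbourhood of $(\operatorname{supp}\chi)^2$. Then $\Psi$ decreases faster than every power. By the Cauchy–Schwarz inequality,

$$
E\Big\{\int|t|^j|A(t)|\,dt\Big\}^2\le C\int(1+t^2)^{j+1}\Psi(t)\,dt<\infty\quad\text{for all }j.
$$

By Fourier inversion, the law of $W_1$ given $(X,F)$ has a smooth density on $(x-3\eta,x+3\eta)$, and the supremum of each of its derivatives has a finite second moment. When $|X-x|<\eta$, Condition I gives the same property outside $(x-2\eta,x+2\eta)$. For those subjects it therefore holds on all of $\mathbb R$.

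Take $x'\in(x-\eta,x+\eta)$ with $g(x')\ne g(x)$. Let $\Gamma$ be an increasing diffeomorphism that is the identity outside this interval and has $\Gamma(x')=x$. Replace $X$ by $\Gamma(X)$, replace $g$ by $g\circ\Gamma^{-1}$, and shift $F$ by $X-\Gamma(X)$. The observations are unchanged and (2.1) holds. Condition I holds because only distributions that are smooth on all of $\mathbb R$ have been shifted. The new regression mean at $x$ is $g(x')$. ∎

### B.2 Two lemmas

**Lemma B.1.** *Assume (A2), and use the statistics of either Section 3.1 or Section 3.3. With probability at least $1-\alpha$, all entries of $\hat S-S$ and $\hat T-T$ are at most $\hat e$ in absolute value, for all triples. With probability $1-O(n^{-2})$, they are all at most $2\hat e$, and $N\le2nP(\mathcal E)+3\Lambda$ for all triples.*

*Proof.* Each entry is a sample mean of a variable $V$ equal to $H$ or $YH$, where $H$ is a function of the replicates and $|H|\le2\cdot1_{\mathcal E}$. By (2.1) and (A2), $E|V|^j\le2\,j!\,(2M)^jP(\mathcal E)$.

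We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If $nE|V|^j\le\frac12j!\,v_0c_0^{j-2}$ for all $j\ge2$, then $|\sum(V_i-EV)|\le(2v_0\Lambda)^{1/2}+c_0\Lambda$, except with probability at most $2e^{-\Lambda}$. Here $c_0=2M$ and $v_0=16nM^2P(\mathcal E)$.

The binomial lower tail bound gives $N\ge nP(\mathcal E)-\{2nP(\mathcal E)\Lambda\}^{1/2}$, except with probability at most $e^{-\Lambda}$. This implies $\{nP(\mathcal E)\}^{1/2}\le N^{1/2}+(2\Lambda)^{1/2}$. The deviation of the sum is then at most $2M\{(8N\Lambda)^{1/2}+5\Lambda\}\le n\hat e$.

The total probability of failure is at most $2rn^2(2p^2+2p+1)e^{-\Lambda}\le\alpha$. For the second assertion, repeat the argument with $2\Lambda$, and apply Bernstein's inequality also to $N$. ∎

**Lemma B.2.** *In each class, with its value of $m$, the following hold for $\delta\le1$ and any fixed $C_1$:*

$$
E\{w(z)(1+|X-z|/\delta)\}\le C\delta^a, \tag{B.1}
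$$

$$
\int_{J'}\mu\ge c|J'|\delta^a\quad\text{for intervals }J'\subset\mathcal I\text{ with }|J'|\ge C\delta, \tag{B.2}
$$

$$
P\Big(\max_{l\le m}|W_l-z|\le C_1\delta\Big)\le C\delta\,\pi_m(\delta). \tag{B.3}
$$

*Proof.* If $f$ has $q$ derivatives on $\{u:|u+y|\le\delta\}$, Taylor expansion about $-y$ and the orthogonality of $k$ give

$$
|\kappa(y)|\le\delta^{q+1}\sup_{|u+y|\le\delta}|f^{(q)}(u)|. \tag{B.4}
$$

*Classes $\mathcal S(a)$ and $\mathcal N(a)$.* Put $\bar\sigma=\max(\sigma,\delta)$. By (S2),

$$
F\{u:|u+y|\le C_1\delta\}\le \frac{C\delta/\bar\sigma}{(1+|y|/\bar\sigma)^{2}},\qquad |\kappa(y)|\le \frac{C(\delta/\bar\sigma)^{q+1}}{(1+|y|/\bar\sigma)^{2}}.
$$

The second bound follows from (B.4) if $\sigma>\delta$, and from the first bound otherwise.

Split according to $2^{l-1}\delta<\bar\sigma\le2^l\delta$, for $l\ge0$. Given $X$, this event has probability at most $M\min\{1,(2^l\delta)^a\}$. Integrating over $X$ bounds the left side of (B.1) by $C\delta^a\sum_l2^{l(a-2q)}\le C\delta^a$. It bounds the left side of (B.3) by

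$$
C\delta\sum_l\min\{1,(2^l\delta)^a\}2^{-l(m-1)}\le C\delta\,\pi_m(\delta).
$$

For (B.2), choose $[z_0-2\eta,z_0+2\eta]\subset(-1,1)$ on which $k\ge c$. By (S2), $F\{|u|>\eta\delta\}\le2M\sigma/(\eta\delta)$. So if $\sigma\le c_1\delta$ with $c_1$ small, and $|(X-z)/\delta-z_0|\le\eta$, then $w(z)\ge c/\delta$. For $z\in\mathcal I$ this event has probability at least $c\delta^{1+a}$. Hence $\mu\ge c\delta^a$ on $\mathcal I$.

*Class $\mathcal P(\beta)$.* Use (P2) for $|y|\le2\delta$, and (B.4) with (P1) otherwise. This gives

$$
|\kappa(y)|\le C\delta^\beta(1+|y|/\delta)^{\beta-1-q}.
$$

Since $q>\beta$, (B.1) follows, and so does $\int_{|y|>u}\kappa^2\le C\delta^{2\beta+2}/u$ for $u>0$. By Plancherel's identity and (P3), with $\hat k$ the Fourier transform of $k$,

$$
E\Big(\int\kappa^2\,\Big|\,X\Big)\ge c\,\delta^2\int_{M/\delta}^{(M+1)/\delta}|\hat k(\delta t)|^2t^{-2\beta}\,dt\ge c\,\delta^{2\beta+1}.
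$$

Restricting $X$ to the middle half of $J'$ now gives $\int_{J'}\mu\ge|J'|\delta^{2\beta}(c-C\delta/|J'|)$, which proves (B.2). Finally, (B.3) holds because $f\le M$ and $\pi_2(\delta)=\delta$. ∎

### B.3 Proof of Theorem 4.2

(i) Fix a triple, and let $\theta_j=g^{(j)}(x_J)h^j/j!$ for $0\le j<p$. By (A1), $|\theta_j|\le L$ and $|g(z)-v(z)^T\theta|\le L|z-x_J|^s$. Since $w\ge0$,

$$
|(T-S\theta)_j|\le Lh^sS_{00}+\Delta,\qquad \Delta=\int_JE\{|g(X)-g(z)|\,w(z)\}\,dz. \tag{B.5}
$$

Let $d\ge2\delta$. If $|X-z|\le d$, then $|g(X)-g(z)|\le Ld^\gamma$. Otherwise, (B.4) and Condition B give $w(z)\le M^2\delta^{-1}(2\delta/d)^{2q+2}$, while $|g(X)-g(z)|\le2L$.

On the first event in Lemma B.1 we have $S_{00}\le S^+$, and hence $\Delta\le\hat\Delta$. Each component of $\hat T-\hat S\theta$ is then bounded by the expression in braces in (3.2). Since $|v(x)|\le p^{1/2}$ on $J$, it follows that $|\hat g-g|\le R$ on $J$. This holds for all triples at once, and so for the selected ones.

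(ii) Use the $m$ of the class, and let $h\ge C\delta$ with $C$ large. For any unit vector $u$, we have $|u^Tv|\ge c$ on some subinterval of $J$ of length $ch$. Thus (B.1) and (B.2) give the first two bounds in

$$
\lambda_{\min}(S)\ge ch\delta^a,\qquad S_{00}\le Ch\delta^a,\qquad P(\mathcal E)\le Ch\,\pi_m(\delta). \tag{B.6}
$$

The third follows from (B.3), applied on a grid of spacing $\delta$ in $J$.

Put $\eta_n^2=\pi_m(\delta)\log n/(nh\delta^{2a})$, and suppose that $\eta_n\to0$. Since $\pi_m(\delta)\ge\delta^a$, the second event in Lemma B.1 gives $\hat e\le C\eta_nh\delta^a$. On that event, for large $n$, we have $\hat\lambda\ge ch\delta^a$ and $S^+\le Ch\delta^a$. Therefore

$$
R\le C\{h^s+\eta_n+\hat\Delta/(h\delta^a)\}\quad\text{for every }J\text{ of length }h. \tag{B.7}
$$

Let $\varepsilon=\varepsilon_n(\nu bs/\gamma)$ and $d=\varepsilon^{1/\gamma}$. Take dyadic $h\asymp\varepsilon^{1/s}$ and $\delta\asymp d^\nu$. These are admissible for large $n$, and $\eta_n\asymp\varepsilon$. The definition of $\nu$ gives $\delta^{-1}(\delta/d)^{2q+2}\asymp\delta^ad$, so $\hat\Delta\le C\varepsilon h\delta^a$. By (B.7), $\sup_{\mathcal I}\hat R\le C\varepsilon$. ∎

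### B.4 Proof of Theorem 4.3(i)

*Classes $\mathcal S(a)$ and $\mathcal P(\beta)$.* We have $|g(X)-g(z)|\le L\delta^\gamma(1+|X-z|/\delta)$. So (B.1) and (B.2) give $\Delta\le C_0\delta^\gamma S_{00}$ whenever $h\ge C_0\delta$ and $C_0$ is large. Coverage follows as in Section B.3.

For the width, take $h\asymp(\varepsilon_n^*)^{1/s}$ and $\delta\asymp(\varepsilon_n^*)^{1/\gamma}$, with constants that make $h/\delta$ large enough. This is possible because $\gamma\le s$. Then $\eta_n\asymp\varepsilon_n^*$, and (B.7) gives $\sup_{\mathcal I}\hat R\le C\varepsilon_n^*$.

*Class $\mathcal N(a)$.* Put $\xi=(X-x_J)/h$ and $\tau=\sigma/h$, and write $E_*$ for expectation given $(X,F)$. Conditionally, $\zeta=(\bar W-x_J)/h$ is $N(\xi,\tau^2/r)$, each $D_l/h$ is $N(0,\tau^2)$, and these variables are independent. With $d=D_1/h$, Gaussian integration by parts gives

$$
E_*(\zeta H_j)=\xi E_*H_j+\frac{\tau^2}rE_*\partial_\zeta H_j,\qquad E_*\Big\{d\int_{-\infty}^d\partial_\zeta H_j(\zeta,u)\,du\Big\}=\tau^2E_*\partial_\zeta H_j .
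$$

Hence $E_*G_j=\xi^jw_*$, where $w_*=E_*G_0$.

The Fourier transform of $\psi$ is $c_\psi t^Q\hat K(t)^2\ge0$. So $E_*\psi(d)$ is positive, is at least $c$ for $\tau\le1$, and is at most $C(1+\tau)^{-Q-1}$. Consequently $w_*\ge0$, and $w_*\ge c$ when $\tau\le1$ and $|\xi|\le\frac12$. By (S1), $\lambda_{\min}(S)\ge ch^{1+a}$.

For $\tau\le2^l$ we have $E_*K(\zeta)\le C\exp(-c\xi^2/4^l)$. Splitting dyadically in $\tau$ as before,

$$
E\{w_*(1+|\xi|)^{2p}\}\le Ch^{1+a}\sum_{l\ge0}2^{l(a+2p-Q)}\le Ch^{1+a}.
$$

Therefore

$$
|(T-S\theta)_j|\le Lh^sE(w_*|\xi|^{j+s})\le C_0h^sS_{00}.
$$

This replaces (B.5) and proves coverage. On $\mathcal E$ all replicates are within $Ch$ of $x_J$, so (B.3) gives $P(\mathcal E)\le Ch\pi_r(h)$. Thus (B.6) and (B.7) hold with $\delta=h$. Taking $h^s\asymp\varepsilon_n^*$ bounds the width.

In all three classes, the coverage argument applied on the second event in Lemma B.1 gives $|\hat g-g|\le2\hat R$ on $\mathcal I$. This bounds the estimation error. ∎

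### B.5 Proofs of Theorem 4.3(ii) and Corollary 4.1

**Step 1: regression means.** Let $h$ be small and dyadic, and divide $\mathcal I$ into intervals $J_1,\dots,J_{1/h}$ of length $h$. Let $B=B_0^{(2q)}$, where $B_0\ne0$ is smooth and compactly supported in $(0,1)$. Put

$$
g_0(x)=\tfrac12+\tfrac18\sin x,\qquad g_j(x)=g_0(x)+h^sB(x/h-j+1),\quad 1\le j\le 1/h.
$$

Scale $B_0$ down so that every $g_j$ satisfies (A1) and takes values in $[\frac14,\frac34]$. When $s>1$, require also that $g_j'\ge1/20$ on $\mathcal I$ and $|B|\le1/240$. In model $j$, $Y$ is Bernoulli with mean $g_j(X)$, given $(X,F)$. Write $P_j$ for the law of one observation.

For $\mathcal N(a)$ put $\delta=h$. For the other classes, put $\delta=h$ if $s\le1$, and let $\delta$ be the dyadic number in $[h^s,2h^s)$ if $s>1$. In Steps 2 and 3 we construct models in the class with

$$
\chi^2(P_j,P_0)\le Ch^{2s+1}\delta^{2a}/\pi_m(\delta). \tag{B.8}
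$$

For $\mathcal S(a)$ and $\mathcal P(\beta)$, divide $[-1,2]$ into cells $\mathcal K$ of length $\delta$, with centres $x_{\mathcal K}$. We need functions $\tau_j$ with values in $[\frac12,\frac32]$, equal to 1 outside $J_j$, such that

$$
\int_{\mathcal K}\tau_j=\delta,\qquad\int_{\mathcal K}g_j\tau_j=\int_{\mathcal K}g_0\qquad\text{for every cell}. \tag{B.9}
$$

Put $\tau_0=1$. If $s\le1$, take $\tau_j=1$, which works because $\int B=0$. If $s>1$, take $\tau_j(x)=1+\lambda_{\mathcal K}(x-x_{\mathcal K})/\delta$ on each cell in $J_j$. There,

$$
\int_{\mathcal K}g_j(x)\frac{x-x_{\mathcal K}}\delta\,dx\ge\frac{\delta^2}{240}\ge\Big|\int_{\mathcal K}(g_j-g_0)\Big|,
$$

so (B.9) has a solution with $|\lambda_{\mathcal K}|\le1$.

**Step 2: classes $\mathcal N(a)$ and $\mathcal S(a)$.** Let $\sigma$ have density $a\sigma^{a-1}$ on $(0,1]$. For $\mathcal N(a)$, let $X$ be uniform on $[-1,2]$ and independent of $\sigma$.

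For $\mathcal S(a)$, use the same model when $\sigma\le\delta$. When $\sigma>\delta$, give $X$ the density $\tau_j/3$ on $[-1,2]$, draw $X'$ uniformly from the cell containing $X$, and take $F=N(X'-X,\sigma^2)$. Since $|X'-X|\le\sigma$, (S1) and (S2) hold for large $M$. By (B.9), on the event $\sigma>\delta$ the law of $(\sigma,X',Y)$ does not depend on $j$, and so neither does that of the observation.

In all these models $(\bar W,D_1,\dots,D_{r-1})$ has the same density $p_W(y,d)$. Let $\phi_u$ denote the centred normal density with covariance $u^2I$. On $\{Y=1\}$, the densities of $P_j$ and $P_0$ differ by

$$
\frac13\int_0^{\sigma_0}V_\sigma(y,d)\,a\sigma^{a-1}\,d\sigma,\qquad V_\sigma(y,d)=\{(g_j-g_0)*\phi_{\sigma/\sqrt r}\}(y)\,\phi_\sigma(d),
$$

where $\sigma_0=1$ for $\mathcal N(a)$ and $\sigma_0=\delta$ for $\mathcal S(a)$. On $\{Y=0\}$ they differ by the negative of this. The density of $P_0$ is at least $p_W/4$, so Minkowski's inequality gives

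$$
\chi^2(P_j,P_0)^{1/2}\le C\int_0^{\sigma_0}\Big(\int V_\sigma^2/p_W\Big)^{1/2}\sigma^{a-1}\,d\sigma. \tag{B.10}
$$

Let $y_{\mathcal I}$ be the distance from $y$ to $\mathcal I$. Given $\sigma=u$, the density of $\bar W$ is at least $c\exp\{-ry_{\mathcal I}^2/(2u^2)\}$. To see this, integrate over a subinterval of $[-1,2]$ of length $u/\sqrt r$ whose points are within $\max(y_{\mathcal I},u/\sqrt r)$ of $y$. Also $\int_{0.9\sigma}^1u^{a-r}\,du\asymp\sigma^{1-r}\pi_r(\sigma)$. Keeping only the scales $u\ge0.9\sigma$, we obtain

$$
p_W(y,d)\ge c\,\sigma^{1-r}\pi_r(\sigma)\exp\{-(ry_{\mathcal I}^2+|d|^2)/(1.62\sigma^2)\}.
$$

Integrating over $d$ gives

$$
\int V_\sigma^2/p_W\le\frac C{\pi_r(\sigma)}\int\Big[\{(g_j-g_0)*\phi_{\sigma/\sqrt r}\}(y)\,e^{ry_{\mathcal I}^2/(3.24\sigma^2)}\Big]^2dy.
$$

For $x$ in the support of $g_j-g_0$ we have $y_{\mathcal I}\le|y-x|$. The exponential can therefore be absorbed into the normal kernel, which remains integrable. By Young's inequality, the last integral is at most $Ch^{2s+1}$. If we first move the $2q$ derivatives from $B_0$ to the kernel, the same argument gives $Ch^{2s+1}(h/\sigma)^{4q}$. Thus

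$$
\int V_\sigma^2/p_W\le Ch^{2s+1}\min(1,h/\sigma)^{4q}/\pi_r(\sigma). \tag{B.11}
$$

Now $\pi_r(\sigma)\ge c\min(1,\sigma/\delta)^a\pi_r(\delta)$, and $2q>a$. Substituting (B.11) in (B.10) proves (B.8) for both classes.

**Step 3: class $\mathcal P(\beta)$.** Let $f_0$ be the standard Cauchy density. Let $\rho$ be supported in $[-1,1]$, smooth away from zero, with $\int\rho=0$ and $\rho(u)=c_2u^{\beta-1}1\{u>0\}$ for $|u|\le\frac12$, where $c_2>0$. Put $\rho_\delta(u)=\delta^{\beta-1}\rho(u/\delta)$.

In model $j$, give $X$ the density $\tau_j/3$ on $[-1,2]$, and let $\varsigma$ be an independent symmetric random sign. For $X\in\mathcal K$, let each replicate have conditional density

$$
f_{\mathcal K}(w)+\varsigma\,\tau_j(X)^{-1/2}\rho_\delta(w-X),\qquad f_{\mathcal K}(w)=(f_0+\rho-\rho_\delta)(w-x_{\mathcal K}). \tag{B.12}
$$

If $\rho$ is scaled to be small, both functions in (B.12) are densities lying between $cf_0(w)$ and $Cf_0(w)$.

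We check (P1)–(P3). For each $i$, both $|\rho^{(i)}(u)|$ and $|\rho_\delta^{(i)}(u)|$ are at most $C|u|^{\beta-1-i}$. Moreover $\rho-\rho_\delta$ vanishes on $|u|\le\delta/2$, and $|X-x_{\mathcal K}|\le\delta/2$. Hence $u\mapsto(\rho-\rho_\delta)(u+X-x_{\mathcal K})$ is smooth and supported in $[-2,2]$, and its $i$th derivative is at most $C|u|^{\beta-1-i}$ in absolute value whenever $i\ge\beta-1$. Taking $i=q$ gives (P1). Taking $i=\lceil\beta-1\rceil$ in Taylor's formula with integral remainder gives (P2). The terms involving $f_0$ and $\varsigma$ satisfy both bounds directly.

Averaging over $\varsigma$, with hats denoting Fourier transforms,

$$
E\{|\phi_F|^2\mid X\}=|\hat f_0+\hat\rho-\hat\rho_\delta|^2+\tau_j(X)^{-1}|\hat\rho_\delta|^2\ge\tfrac13|\hat f_0+\hat\rho|^2.
$$

Since $\hat f_0(t)=e^{-|t|}$ and $|\hat\rho(t)|\sim c_2\Gamma(\beta)|t|^{-\beta}$, (P3) holds for large $M$.

Write $g_{j1}=g_j$ and $g_{j0}=1-g_j$. Averaging over $\varsigma$ shows that the density of $P_j$ on $\{Y=y\}$ is

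$$
\frac13\sum_{\mathcal A}\sum_{\mathcal K}\int_{\mathcal K}\tau_j(x)^{1-|\mathcal A|/2}g_{jy}(x)\prod_{l\in\mathcal A}\rho_\delta(w_l-x)\prod_{l\notin\mathcal A}f_{\mathcal K}(w_l)\,dx,
$$

where $\mathcal A$ runs over the subsets of $\{1,\dots,r\}$ of even size. By (B.9), the term with $\mathcal A=\emptyset$ does not depend on $j$.

Let $|\mathcal A|=i\ge2$. The difference $\tau_j^{1-i/2}g_{jy}-g_{0y}$ vanishes outside $J_j$. It is $O(h^s)$ if $i=2$ or $s\le1$. Otherwise it is $O(1)$, and $\delta\asymp h^s$. In every case it is $O(h^s\delta^{1-i/2})$. The corresponding term in the difference of densities is therefore at most

$$
Ch^s\delta^{2-i/2+i(\beta-1)}\prod_{l\notin\mathcal A}f_0(w_l).
$$

It vanishes unless $(w_l)_{l\in\mathcal A}$ lies in a subset of $[-1,2]^i$ of volume at most $Ch\delta^{i-1}$. The density of $P_0$ is at least $c\prod_lf_0(w_l)$. So this term contributes at most

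$$
Ch^{2s+1}\delta^{3+2i(\beta-1)}\le Ch^{2s+1}\delta^{4\beta-1}
$$

to the $\chi^2$ divergence. Summing over the finitely many $\mathcal A$ proves (B.8).

**Step 4: conclusion.** Take $h^s\asymp c_3\varepsilon_n^*$. By (B.8), if $c_3$ is small, then for large $n$ the Kullback–Leibler divergence of each $P_j^n$ from $P_0^n$ is at most $\eta\log(1/h)$. By Fano's inequality, any rule for selecting $j\in\{1,\dots,1/h\}$ errs with average probability at least $1-\eta-\log2/\log(1/h)$. Distinct $g_j$ are $h^s\sup|B|$ apart in the supremum norm on $\mathcal I$, so (4.2) follows. The statement about bands follows by applying (4.2) to the midline of the band. ∎

For Corollary 4.1, use the models of Step 2 for $\mathcal N(a)$. In them, $\sigma$ is independent of $X$ and has a fixed distribution.

If only $(\bar W,Y)$ is observed, the variable $d$ is absent. Then (B.11) holds with $\pi_r$ replaced by 1, and $\chi^2\le Ch^{2s+1+2a}$.

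If $\sigma$ is observed, condition on it. The contrasts are then independent of $(\bar W,Y)$, and the same application of Young's inequality gives

$$
\chi^2\le Ch^{2s+1}\int_0^1\min(1,h/\sigma)^{4q}\sigma^{a-1}\,d\sigma\le Ch^{2s+1+a}.
$$

In both cases Step 4 completes the proof. ∎
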